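# Gradient Descent Passes Exponentially Many Spurious Minima: The BBP Threshold of Low-Contrast Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics predicts that gradient descent can learn in a landscape full of bad minima, because it meets only the marginally stable ones, and these are the first to become unstable toward the signal. We prove this scenario for a single neuron. The model is phase retrieval from $\alpha N$ Gaussian measurements of contrast $\varepsilon$ on a constant background. We use the square loss on a sphere whose radius is matched to the background, and a quadratic activation cut off at $\log\alpha$. We let $N\to\infty$ at large fixed $\alpha$, with $\gamma=\varepsilon^2\alpha$ fixed. Randomly initialized gradient descent with a small step size weakly recovers the signal in $\Theta(\log N)$ steps if $\gamma>9/2$. If $\gamma<9/2$, it fails for any prescribed multiple of $\log N$ steps once $\alpha$ is large. Exponentially many uninformative local minima survive at least up to $\gamma=15/2$. For $\gamma\ge6$, one arbitrarily small random perturbation suffices for the descent to come arbitrarily close to the minimal loss as $\alpha$ grows.

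## 1 Introduction

Most guarantees for non-convex optimization apply where the landscape has no spurious minima. Gradient descent often works well before that point, and the reason is poorly understood.

Sarao Mannelli and coauthors proposed an explanation, first for the spiked matrix-tensor model [2, 3] and then for phase retrieval [1]. From a random start, the descent approaches the *threshold states* [4], which are the uninformative minima whose Hessian spectrum touches zero. As data are added, these states acquire an unstable direction toward the signal through a BBP transition [5]. Deeper minima remain stable, but the dynamics never visits them. The motivating question of [1] is whether this mechanism operates in learning with neural networks. The evidence given there is numerical and based on replicas. We prove it for the following variant of that model.

**Low-contrast phase retrieval.** Let $X$ be an $n\times N$ standard Gaussian matrix, with $n=\alpha N$. The teacher is a unit vector $e$, and $z=Xe$. We write $\langle\cdot\rangle$ for the average over the $n$ samples, and $X^*=X^{\mathsf T}/n$.

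Fix a smooth even function $a_1$ that equals $h^2$ on $[-1,1]$ and is constant outside $[-2,2]$. The activation is $a(h)=R^2a_1(h/R)$ with $R=\log\alpha$, so $a(h)=h^2$ for $|h|\le R$. The labels and the loss are
$$
y_i=3+\varepsilon\,a(z_i),\qquad L(w)=\big\langle (a(Xw)-y)^2\big\rangle,\qquad |w|=1 .
$$
The constant $3$ matches the radius to the background, since $\mathbb E(\rho^2g^2-3)^2$, for standard Gaussian $g$, is minimal at $\rho=1$.

Put
$$
\gamma=\varepsilon^2\alpha,\qquad \theta=\sqrt{8\gamma/3},\qquad \sigma=\sqrt{12},\qquad \ell(h)=\frac{(a(h)-3)^2-6}{\sqrt{24}} .
$$
On $[-R,R]$, $\ell$ is the normalized fourth Hermite polynomial. Up to an additive constant, $\sqrt{\alpha/24}\,L$ equals
$$
F(w)=H(w)-\frac\theta4\Big(\langle a(z)a(Xw)\rangle-1\Big),\qquad H(w)=\sqrt\alpha\,\langle \ell(Xw)\rangle .
$$
Gradients and Hessians are taken on the sphere. Gradient descent starts from a uniformly random $w_0$ and iterates
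$$
w_{t+1}=\Psi(w_t),\qquad \Psi(w)=\frac{w-\eta\nabla F(w)}{|w-\eta\nabla F(w)|}.
$$
The overlap is $m=e\cdot w$, and $m_t=e\cdot w_t$.

**Related work and main contributions.** Without background, and with logarithmic oversampling, the landscape is benign [6] and randomly initialized descent succeeds [7]. Kovačević et al. [8] obtain recovery from $O(N)$ samples with a truncated activation, using either a benign landscape or a small initialization. Recovery from a random start is also understood in the spiked matrix model [9], and in tensor PCA at diverging signal strength [10].

In the glassy regime, the picture of [1] has been refined by physics methods [11, 12]. Montanari and Wang [13] rigorously locate the BBP transition of the Hessian after a bounded number of steps, and leave open its connection with logarithmic times. For pure spherical spin glasses without a signal, Sellke [14] proves that low-temperature Langevin dynamics reaches the threshold energy.

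Our contributions, all for the model above at large $\alpha$, are as follows.

- We show that noiseless gradient descent reaches marginal threshold states. Their marginality is derived and not assumed.
- We show that their BBP transition, at $\gamma=9/2$, is the recovery threshold on logarithmic time scales, and we find the escape time.
- We show that recovery takes place while exponentially many uninformative minima are present.

For $\gamma>9/2$, that is $\theta>\sigma$, define
$$
\Lambda=\frac{(\theta-\sigma)^2}{\theta},\qquad \tau_N=\frac{\log N}{2\log(1+\eta\Lambda)} .
$$

**Theorem 1.** *Fix $\gamma>0$, a step size $0<\eta\le\eta_0(\gamma)$, $\delta\in(0,1)$ and $K>0$. There is $c>0$, independent of $\alpha$ and $N$, such that for all sufficiently large $\alpha$ the following hold with probability tending to one as $N\to\infty$.*

*(a) If $\gamma<9/2$, then $|m_t|\le N^{-1/4}$ for all $t\le K\log N$.*

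*(b) If $\gamma>9/2$, then $|m_t|\le N^{-\delta/4}$ for $t\le(1-\delta)\tau_N$, and $|m_t|\ge c$ for $(1+\delta)\tau_N\le t\le N^{1/4}$.*

*(c) If $\gamma\le15/2$, then $F$ has at least $e^{cN}$ local minima with $|m|\le\delta$. Around each of them, $\nabla^2F\succeq c$ on a ball of radius $c$.*

*(d) If $\gamma\ge6$, every iterate $w_t$ with $(1+\delta)\tau_N\le t\le N^{1/4}$ that lies within distance $c$ of a local minimum satisfies*
$$
F(w_t)\le\min F+\delta,\qquad \Big|m_t^2-\Big(1-\frac3{2\gamma}\Big)\Big|\le\delta. \tag{1}
$$
*Suppose moreover that at time $\lceil\log^2N\rceil$ we add $\nu g$ to the iterate, with $g\sim\mathcal N(0,I/N)$, and normalize. Here $\nu>0$ is any sufficiently small constant, fixed before $\alpha$. Then, after a bounded number of further steps, (1) holds forever.*

In particular, weak recovery coexists with exponentially many spurious minima for $9/2<\gamma\le15/2$. The perturbation in (d) can be taken far too small to leave any of the minima in (c).

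## 2 BBP on the threshold states

Probabilistic statements hold with probability tending to one as $N\to\infty$ at fixed $\alpha$. The symbol $o(1)$ denotes a deterministic error bound that tends to zero as $\alpha\to\infty$, with all tolerances fixed beforehand. The symbol $o_N(1)$ tends to zero as $N\to\infty$. Constants $C,c$ do not depend on $\alpha$ or $N$.

### 2.1 Theory for the instability

Let $P_w=I-ww^{\mathsf T}$ and $D=\ell''(Xw)$. Define
$$
S(w)=\sqrt\alpha\,P_w\big(X^*\mathrm{diag}(D)X-\langle D\rangle\big)P_w,\qquad \mu(w)=-4H(w)+\theta m^2 .
$$
The following lemma is proved in Appendix A.

**Lemma 2.** *Uniformly over points of the sphere:*

*(i) $F$, $H$ and their first two derivatives are bounded by $C$, as is $S$. Each of $\nabla^2F$, $\nabla^2H$ and $S$ changes by at most $C|w-w'|^{1/2}+o(1)$ in operator norm between $w$ and $w'$. The function $F-H+\theta m^2/2$ and its first two derivatives are $o(1)$.*

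*(ii) With $h=Xw$, we have $\sqrt\alpha\langle h\ell'(h)-\ell''(h)\rangle=4H(w)+o(1)$, and*
$$
\nabla^2F(w)=S(w)+\mu(w)P_w-\theta(P_we)(P_we)^{\mathsf T}+o(1). \tag{2}
$$

*(iii) For fixed $k$, with $\pi$ ranging over the non-crossing pairings of $\{1,\dots,k\}$,*
$$
\frac1N\operatorname{tr}S(w^1)\cdots S(w^k)=\sum_\pi\prod_{\{i,j\}\in\pi}12\,(w^i\cdot w^j)^2+o(1).
$$

The bulk of the Hessian is therefore approximately a semicircle on $[\mu-2\sigma,\mu+2\sigma]$. It is marginal when $\mu=2\sigma$, which on the equator $\{m=0\}$ means $H=-\sqrt3$.

By (i), we may choose $\eta_0$ so that $1-\eta\mu\ge1/2$, the map $\Psi$ is bi-Lipschitz with constant $2$, and
$$
F(\Psi w)\le F(w)-\tfrac\eta2|\nabla F(w)|^2. \tag{3}
$$

For $x\ge2\sigma$, let $\chi(x)=\int(x+s)^{-1}\rho_{12}(ds)$, where $\rho_v$ is the semicircle law of variance $v$. Then $1/\chi+12\chi=x$, and $1/\chi$ increases from $\sigma$ to infinity.

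Let $G$ be the restriction of $X$ to $e^\perp$. On the equator, $F$ depends only on $(G,|z|)$, and the labels are independent of $G$. This is the shuffled-label problem of [1]. Write $B(u)$ for the Hessian of this restricted function.

**Lemma 3.** *Let $u$ be an equatorial point chosen without using the signs of $z$. Fix $x$, and suppose $B(u)+x\succeq c$. Apart from one global event of vanishing probability, and an event of conditional probability at most $N^{-1/2}$ over the signs, the Schur complement of $B(u)+x$ in $\nabla^2F(u)+x$ equals*
$$
\frac1{\chi(\mu(u)+x)}-\theta+e\cdot S(u)e+o(1). \tag{4}
$$

*Proof.* We use the block decomposition familiar from [15]. By (2), the diagonal entry in the direction $e$ is $\mu+x-\theta+e\cdot Se+o(1)$. The off-diagonal block is $b+o(1)$, where $b=\sqrt\alpha P_uG^*(zD)$.

Given $(G,|z|,u)$, the quantity $b\cdot(B+x)^{-1}b$ is a quadratic form in independent signs. Its matrix has norm $O_\alpha(\log N/N)$, so its variance is $O_\alpha(\log^2N/N)$. Its mean is
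$$
N^{-1}\operatorname{tr}\big[(B+x)^{-1}P_uG^*\mathrm{diag}(z^2D^2)GP_u\big].
$$
Discarding the samples with $|z_i|>R$ changes this by $o(1)$. Estimate (12) of Appendix A then replaces the second matrix by $12P_u+o(1)$. By Lemma 2(iii), the mean is $12\chi(\mu+x)+o(1)$. Subtracting it from the diagonal entry gives (4). ∎

Let $u_0$ be the normalized projection of $w_0$ on $e^\perp$. Let $u_t$ be gradient descent on the equator started from $u_0$. Set $\varpi=\log N/\sqrt N$. The next result is proved in Section 3.

**Proposition 4 (threshold states).** *For all $t\le\log^2N$, we have $|e\cdot\nabla F(u_t)|\le\varpi$. For each small $\delta'>0$ there is $t_0$, independent of $\alpha$ and $N$, such that for large $\alpha$ and $t_0\le t\le\log^2N$,*
$$
|F(u_t)+\sqrt3|\le\delta',\qquad|\nabla F(u_t)|\le\delta',\qquad B(u_t)\succeq-\delta' .
$$
*If $\theta<\sigma$, then $\nabla^2F(u_t)\succeq-\delta'$. If $\theta>\sigma$, one eigenvalue of $\nabla^2F(u_t)$ is within $\delta'$ of $-\Lambda$, and all the others are at least $-\delta'$.*

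### 2.2 From the Hessian to the trajectory

We now prove parts (a) and (b). We choose a small radius $r$, then $\delta'\ll r^2$, then $t_0$, and finally $\alpha$. Write $\kappa=C\sqrt r$ with $C$ sufficiently large.

Let $t\ge t_0$ and $A_t=P_{u_t}-\eta\nabla^2F(u_t)$. For $w,w'$ within distance $r$ of $u_t$, integrating $D\Psi$ along a geodesic and using Lemma 2 gives
$$
|\Psi w-\Psi w'-A_t(w-w')|\le C\sqrt r\,|w-w'|. \tag{5}
$$
Also $\Psi u_t=u_{t+1}+O(\varpi)$. Hence $d_t=w_t-u_t$ is $O(\varpi)$ up to time $t_0$.

**No early recovery.** Put $\lambda=1$ if $\theta<\sigma$, and $\lambda=1+\eta\Lambda$ if $\theta>\sigma$. As long as $|d_t|\le r$,
$$
|d_{t+1}|\le(\lambda+\kappa)|d_t|+C\varpi .
$$
Since $|m_t|\le|d_t|$, taking $\kappa$ small proves (a) and the first claim of (b).

**An invariant cone.** Let $\theta>\sigma$ and $T=\lfloor(1+\delta)\tau_N\rfloor$. Let $v_t$ be the unstable unit eigenvector at $u_t$. By the spectral gap, $v_{t+1}$ is within $C\sqrt r$ of $\pm v_t$. Let $x_t=|v_t\cdot d_t|$, and let $x_t'$ be the norm of the rest of $d_t$. By (5),
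$$
x_{t+1}\ge\lambda x_t-\kappa|d_t|-C\varpi,\qquad x'_{t+1}\le x'_t+\kappa|d_t|+C\varpi .
$$
Fix a small $\vartheta\in(0,1)$ depending only on $\gamma$. If $4\kappa\le\vartheta(\lambda-1)$, then
$$
x'_{t+1}-\vartheta x_{t+1}\le(1+2\kappa)(x'_t-\vartheta x_t)+C\varpi. \tag{6}
$$
For small $\kappa$, this gives $x_t'\le\vartheta x_t+N^{-1/4}$ up to time $T$, as long as $|d_t|\le r$.

The same inequalities hold, without the $\varpi$ terms, for the difference of two orbits of $\Psi$ that stay within $r$ of $u_t$. If such a difference satisfies $x'\le\vartheta x$ at time $t_0$, it continues to do so, and $x$ grows by a factor of at least $\lambda-2\kappa$ per step.

**Escape by time $T$.** Fix the data. Let $\mathcal S$ be the set of initial points with $|m_0|\le\varpi$ for which the conclusions of Proposition 4 hold and $|d_t|\le r/4$ for all $t\le T$. We show that $\mathcal S$ has vanishing measure.

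Take a spherical cap of radius $\varrho=N^{-\delta/4}$ that contains a point $w^\circ\in\mathcal S$. Let $u_t$ and $v_t$ be those associated with $w^\circ$. Since $B(u_t)\succeq-\delta'$, the equatorial orbits of all points in the cap stay within $C\varrho(1+\kappa)^T\le r/4$ of $u_t$. So all orbits starting in the intersection of $\mathcal S$ with the cap stay within $r$ of $u_t$.

Let $p$ be the preimage under $D\Psi^{t_0}(w^\circ)$ of the tangential projection of $v_{t_0}$. Project the cap onto the tangent plane at its center, and slice it by lines parallel to the projection of $p$. On the cap, $D\Psi^{t_0}$ varies by at most $C_{t_0}(\sqrt\varrho+o(1))$. Therefore two points of $\mathcal S$ on the same slice have a difference that lies in the cone at time $t_0$. Their distance at time $T$ is at most $2r$, so their initial distance is at most
$$
C(\lambda-2\kappa)^{-T}\le N^{-1/2-\delta/3}.
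$$
By Fubini, $\mathcal S$ occupies a fraction at most $C\sqrt N\,N^{-1/2-\delta/3}/\varrho=CN^{-\delta/12}$ of the cap. Averaging over the center of the cap gives the same bound for the measure of $\mathcal S$.

**No return.** There is thus a first time $t\le T$ with $r/4<|d_t|\le r$. For small $\vartheta$, the cone bound gives $d_t\cdot\nabla^2F(u_t)d_t\le-\Lambda|d_t|^2/2$. Taylor's formula yields
$$
F(w_t)\le-\sqrt3+3\delta'-\Lambda r^2/128\le-\sqrt3-c. \tag{7}
$$
By (3), this bound persists. Inequality (9) below gives $F(w_t)\ge-\sqrt3-C|m_t|-o(1)$ for all $t\le N^{1/4}$. Hence $|m_t|$ stays above a positive constant, which proves (b). ∎

## 3 Characterization of threshold states

We show that the descent cannot stall above the threshold energy, and that it cannot go below that energy on the equator.

### 3.1 The descent reaches a stable bulk

**Lemma 5.** *Fix data satisfying Lemma 2. Start the descent at $(\bar w+\nu g)/|\bar w+\nu g|$, where $|\bar w|\in\{0,1\}$, $0<\nu\le1$, and $g\sim\mathcal N(0,I/N)$ is independent. For each $\delta>0$ there is $T=T(\gamma,\eta,\delta,\nu)$ such that, for large $\alpha$, some $t<T$ satisfies*
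$$
|\nabla F(w_t)|\le\delta,\qquad\mu(w_t)\ge2\sigma-\delta .
$$
*The same holds for descent on the equator.*

*Proof.* We compare two bounds on the response
$$
\mathcal R=N^{-1}\operatorname{tr}\big[D\Psi(w_{T-1})\cdots D\Psi(w_0)\big].
$$

Write $w_T=\Phi(g)$. Modifying $\Phi$ on the negligible set $|\bar w+\nu g|<\nu/2$ makes it bounded and Lipschitz, with constants independent of $N$. Gaussian integration by parts gives
$$
\mathbb E\big(g\cdot\Phi-N^{-1}\operatorname{tr}D\Phi\big)^2\le N^{-1}\mathbb E|\Phi|^2+N^{-2}\mathbb E\|D\Phi\|_F^2=O(1/N).
$$
Since $N^{-1}\operatorname{tr}D\Phi=\nu\mathcal R/|\bar w+\nu g|$, we get $\mathcal R\le4/\nu$.

For the lower bound, (2) shows that up to a matrix of bounded rank and an error $o(1)$,
$$
D\Psi(w_t)=\frac{(1-\eta\mu(w_t))I-\eta S(w_t)}{\sqrt{1+\eta^2|\nabla F(w_t)|^2}} .
$$
By (3), the product of the denominators is bounded independently of $T$. By Lemma 2(iii), the normalized trace of the product of the numerators is, up to $o(1)$, a sum over non-crossing partial pairings of $\{0,\dots,T-1\}$. An unpaired time $t$ has weight $1-\eta\mu(w_t)\ge1/2$. A pair $\{s,t\}$ has weight $12\eta^2(w_s\cdot w_t)^2$.

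All these weights are nonnegative. We may therefore cut time into windows of length $W$ and discard the pairings that join different windows. What remains is a product over windows, and each factor is at least $2^{-W}$.

Call a window slow if the sum of $|\nabla F(w_t)|$ over it is at most $\delta_1$, where $\delta_1\ll\delta$. By (3), at most $CW/\delta_1^2$ windows are not slow. Suppose the conclusion of the lemma fails. Then $\mu<2\sigma-\delta$ throughout each slow window, so its factor is at least
$$
\int\big(1-\eta(2\sigma-\delta)+\eta s\big)^W\rho_{12-C\delta_1}(ds).
$$
This exceeds $2$ for large $W$. Hence $\mathcal R\ge c_W2^{T/W}-o(1)$, which contradicts $\mathcal R\le4/\nu$ for large $T$. ∎

### 3.2 What can be reached

Consider any procedure that knows $z$, may use independent randomness, and accesses $G$ through at most $N^{1/3}$ adaptively chosen products $Gu$ or $G^{\mathsf T}f$. Call a unit vector *reachable* if it lies in the span of $e$ and the queried vectors $u$. A gradient step uses two products, so the first $N^{1/4}$ iterates are reachable.

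The next bound has the form of the algorithmic thresholds known for spin glasses [16] and studied for empirical risks in [17]. It assumes no Lipschitz property of the procedure, which lets us use it after the escape. Define
$$
V(w)=\sqrt\alpha\,\langle z\ell'(Xw)-m\ell''(Xw)\rangle .
$$

**Lemma 6.** *Uniformly over reachable $w$:*

*(i) If $m=0$ and $\beta\ne0$ is fixed, then*
$$|H(w)+\beta\,e\cdot S(w)e|\le\int_0^1\sqrt{12q^2+48\beta^2}\,dq+o(1).$$

*(ii) If $c\le m^2\le1/9$, then*
$$\big|H(w)-\tfrac m2V(w)\big|\le\sqrt3\,\big(1-\tfrac32m^2+\tfrac23m^4\big)+o(1).$$

*Proof.* Both quantities have the form $\sqrt\alpha\langle\psi(Xw,z)\rangle$, with respectively
$$
\psi=\ell+\beta(z^2-1)\ell''\qquad\text{and}\qquad\psi=\ell-\tfrac m2(z\ell'-m\ell'').
$$
We may replace the explicit factor $z$ by $z\mathbf 1_{|z|\le R}$ at a cost $o(1)$. Then $\psi$ and its first two $h$-derivatives are bounded by $R^C$, and its Gaussian mean is $o(\alpha^{-1/2})$.

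*Gaussian conditioning* [18]. By adding queries and orthonormalizing, we may assume that the queries are $q_1,p_1,\dots,q_J,p_J$ with $J\le N^{1/3}$. Here the $q_j\in e^\perp$ are orthonormal, and the $p_j\in\mathbb R^n$ satisfy $\langle p_ip_j\rangle=\delta_{ij}$. Given the previous answers, $G$ is still standard Gaussian on the orthogonal complements of the previous queries.

Complete the new part of each answer with independent Gaussian components. This produces $\xi_j\sim\mathcal N(0,I_n)$ and $\xi_j'\sim\mathcal N(0,I/N)$, each independent of everything before it, such that
$$
Gq_j=\xi_j-\sum_{i<j}\langle p_i\xi_j\rangle p_i+\alpha^{-1/2}\sum_{i<j}(\xi'_i\cdot q_j)p_i .
$$
The numbers $\langle p_i\xi_j\rangle$ for $i<j$, $\xi_i'\cdot q_j$ for $j\le i$, and $\xi_i'\cdot\xi_j'-\delta_{ij}$ are all $O(\varpi)$. Note that $J\varpi\to0$.

Write $w=me+\sum_jc_jq_j$, and put
$$
Q_j=m^2+\sum_{k\le j}c_k^2,\qquad g=mz+\sum_jc_j\xi_j,\qquad b_i=\xi_i'\cdot\sum_{j>i}c_jq_j .
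$$
In mean square, $Xw=g+\alpha^{-1/2}\sum_i b_ip_i+o_N(1)$. Bessel's inequality for the almost orthonormal vectors $\xi_i'$ gives
$$
\sum_{i\ge j}b_i^2\le1-Q_j+o_N(1).
$$

*Linearization.* For fixed $(m,c_1,\dots,c_J)$, the coordinates of $(g,z)$ are independent across samples. Hoeffding's inequality and a net of size $N^{O(J)}$ make the following laws of large numbers uniform in these coefficients. First, by Taylor's formula,
$$
\sqrt\alpha\langle\psi(Xw,z)\rangle=\sum_ib_i\hat b_i+o(1),\qquad \hat b_i=\langle p_i\,\partial_h\psi(g,z)\rangle .
$$
Next, let $M_j$ be the coordinatewise average of $\partial_h\psi(g,z)$ over $\xi_{j+1},\dots,\xi_J$. For $i\le j$, the vector $p_i$ is chosen before those variables are revealed. Thus $\hat b_i=\langle p_iM_j\rangle+O(\sqrt J\varpi)$, and Bessel's inequality gives
$$
\sum_{i\le j}\hat b_i^2\le\langle M_j^2\rangle+o_N(1)=\zeta(Q_j)+o(1).
$$
Here $\zeta$ is the second moment of the conditional expectation, computed with the untruncated polynomial. Wick's formula gives, in the two cases,
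$$
\zeta(q)=4q^3+48\beta^2q\qquad\text{and}\qquad\zeta(q)=4q^3-9m^2q^2+6m^4q .
$$
Both are nondecreasing on $[m^2,1]$.

Let $\omega$ be positive, continuous and nondecreasing on $[m^2,1]$. Use $2|b_i\hat b_i|\le\omega(Q_i)b_i^2+\hat b_i^2/\omega(Q_i)$, and sum by parts against the two Bessel bounds. This gives
$$
\Big|\sum_ib_i\hat b_i\Big|\le\frac12\left[\frac{\zeta(m^2)}{\omega(m^2)}+\int_{m^2}^1\Big(\frac{\zeta'}\omega+\omega\Big)dq\right]+o(1). \tag{8}
$$

For (i), take $\omega=\sqrt{\zeta'}$. For (ii), note that $\zeta(m^2)=m^6$ and $\zeta'(q)\le12(q-3m^2/4)^2$, and take
$$
\omega(q)=\sqrt{12}\,\max\{q-3m^2/4,\;3m^2/4\}.
$$
The first term of (8) contributes $\sqrt3\,m^4/9$. The integral contributes at most $\sqrt3\,(1-3m^2/2+m^4/2+m^4/18)$. ∎

The bound in (i) equals $\sqrt3+O(\beta^2\log(1/|\beta|))$. Using both signs of a small $\beta$ has two consequences for reachable equatorial points. First, $H\ge-\sqrt3-o(1)$. Second, if $H$ is close to $-\sqrt3$, then $e\cdot Se$ is close to zero.

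The equatorial projection of a reachable point is reachable. So every reachable point satisfies
$$
F(w)\ge-\sqrt3-C|m|-o(1). \tag{9}
$$

### 3.3 Proof of Proposition 4

The orbit $u_t$ does not depend on the signs of $z$. Hoeffding's inequality in these signs gives $|e\cdot\nabla F(u_t)|\le\varpi$.

Choose $\delta''\ll\delta'$. On the equator $F=-\mu/4+o(1)$. Lemma 5 and (3) therefore give $F(u_t)\le-\sqrt3+\delta''$ for all $t\ge t_0$. By (9), no reachable equatorial point improves on this value by more than $2\delta''$. Applying this to $u_{t+1}$ bounds the gradient.

Suppose $B(u_t)$ had an eigenvalue below $-\delta'/2$. Then $O(\log N)$ steps of the power method, started from a random vector, would find a unit tangent vector $v$ with $v\cdot Bv\le-\delta'/4$. By Lemma 2(i), a short step along $v$ or $-v$ would lower $F$ by a positive amount depending only on $\delta'$. The resulting point is reachable, which is a contradiction for small $\delta''$. So $B(u_t)\succeq-\delta'/2$.

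Finally, $\mu(u_t)-2\sigma$ and $e\cdot S(u_t)e$ tend to zero with $\delta''$. The Schur complement (4) is therefore as close as we wish to $1/\chi(2\sigma+x)-\theta$. If $\theta<\sigma$, this is positive at $x=\delta'$. If $\theta>\sigma$, it changes sign at $x=\theta+12/\theta-2\sigma=\Lambda$, and we apply Lemma 3 at $x=\Lambda\pm\delta'$. Interlacing controls the other eigenvalues. ∎

## 4 Spurious minima and the global minimum

For $\mu\ge2\sigma$, write $\chi=\chi(\mu)$, $s=1-m^2$ and $E=(\mu-\theta m^2)/4$. Define
$$
\Omega(\mu)=\int\log(\mu+x)\,\rho_{12}(dx)=-\log\chi+6\chi^2,
$$
$$
\Sigma(m,\mu)=\frac12\log\frac s4+\frac12+\Omega(\mu)-\frac{E^2}2-\frac{\theta^2m^2s}8 .
$$
This is an annealed complexity of the kind computed in [19, 20].

Let $H^{\mathrm G}$ be the centered Gaussian field with covariance $(w\cdot w')^4/N$. Its derivatives of any fixed order are bounded, with exponentially high probability. Appendix B proves the next two lemmas.

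**Lemma 7 (Gaussian comparison).** *Let $\mathfrak M(H)$ be either $\max_w\{-H(w)-2\sqrt{1-m^2}\}$, or the following functional of the restriction of $H$ to the equator:*
$$
\min_u\max\big\{|\nabla H(u)|,\ \ c_0-\lambda_{\min}(\nabla^2H(u)),\ \ H(u)+E_1,\ \ c_1-g\cdot u\big\}. \tag{10}
$$
*Here $c_0,c_1,E_1$ are constants, and $g$ is a fixed vector with $|g|\le2$. Both $\mathfrak M(H)$ and $\mathfrak M(H^{\mathrm G})$ are within $o(1)$ of $\mathbb E\,\mathfrak M(H^{\mathrm G})$. The error and the probability bound do not depend on $g$.*

**Lemma 8 (first moment).** *Suppose $\bar\mu\ge2\sigma$ and $\Sigma(\bar m,\bar\mu)<0$, where the value $-\infty$ is allowed. There is $\delta'>0$ such that, for large $\alpha$, no point has $|\nabla F|$, $|m-\bar m|$ and $|\mu-\bar\mu|$ all at most $\delta'$.*

### 4.1 Deep minima survive: proof of (c)

We use two results on $H^{\mathrm G}$. For $E>\sqrt3$, the expected number of critical points below $-E$ is $\exp\{N\Sigma(0,4E)+o(N)\}$ [19]. If $\Sigma(0,4E)>0$, their number divided by its mean tends to one in probability [21].

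At $\chi=1/\sqrt{20}$ we have $\Sigma(0,\mu)=\frac12\log5-\frac45>0$. So we can choose $E_1$ with
$$
\Sigma(0,4E_1)>0,\qquad 1/\chi(4E_1)>\sqrt{20}\ge\theta .
$$

In the Kac–Rice formula, the Hessian at level $-E$ is $4E$ plus a GOE matrix with edge $2\sigma$. An outlier has exponentially small probability, and the determinant has $L^2$ norm $e^{N\Omega(4E)+o(N)}$. By Cauchy–Schwarz, all but an exponentially small fraction of the critical points below $-E_1$ have Hessian at least $c_0=2E_1-\sigma>0$.

These exponentially many minima are separated by a constant distance. Let $g\sim\mathcal N(0,I/N)$ be independent. By Sudakov's minoration and Gaussian concentration, one of them satisfies $g\cdot u\ge c_1$, for a constant $c_1>0$. Thus (10) is nonpositive for $H^{\mathrm G}$, and by Lemma 7 it is $o(1)$ for $H$.

A point with gradient $o(1)$ and Hessian at least $c_0-o(1)$ is within $o(1)$ of a strict local minimum, by Lemma 2(i). Let $\mathcal W$ be the set of local minima of $H$ on the equator with $H\le-E_1+o(1)$ and Hessian at least $c_0/2$. This set depends only on $G$, and it contains a point with $g\cdot u\ge c_1/2$. A given point has this property with probability at most $e^{-c_1^2N/8}$. Therefore $|\mathcal W|\ge e^{c_1^2N/16}$.

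We now restore the signal. For each $u\in\mathcal W$, the vector $z$ is independent of $u$, so $e\cdot\nabla H(u)$ and $e\cdot S(u)e$ tend to zero in probability. By the choice of $E_1$, the Schur complement (4) is bounded below by a positive constant for a small fixed $x<0$.

By Markov's inequality, at least half the points of $\mathcal W$ satisfy $|\nabla F|=o(1)$ and $\nabla^2F\succeq|x|$. Each is within $o(1)$ of a local minimum of $F$. These minima are distinct because $\mathcal W$ is separated. Lemma 2(i) gives the balls of strong convexity. ∎

### 4.2 The descent passes them: proof of (d)

Now $\theta\ge4$. Put $F_*=-\theta/2-2/\theta$. Since $1-q^4\le4(1-q)$, the Sudakov–Fernique inequality compares $H^{\mathrm G}$ with the linear field $2g\cdot w$. Lemma 7 then gives $-H(w)\le2\sqrt s+o(1)$ on the whole sphere. Equivalently,
$$
F(w)\ge F_*+\frac\theta2\Big(\sqrt s-\frac2\theta\Big)^2-o(1). \tag{11}
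$$
Note that $4/\theta^2=3/(2\gamma)$. So (1) holds whenever $F$ is close enough to $F_*$.

**Proposition 9.** *Let $\theta\ge4$ and $c,\delta>0$. There is $\delta'>0$ such that, for large $\alpha$, every reachable point with $|m|\ge c$, $|\nabla F|\le\delta'$ and $\mu\ge2\sigma-\delta'$ satisfies $F\le F_*+\delta$.*

*Proof.* *Small overlaps.* Suppose $m^2\le1/9$. Lemma 2 gives $e\cdot\nabla F=V+m(\mu-\theta)+o(1)$. Up to $O(\delta')+o(1)$, we therefore have
$$
-H+\frac m2V=\mu\Big(\frac14-\frac{m^2}2\Big)+\frac{\theta m^2}4\ge\sqrt3\,(1-2m^2)+\frac{\theta m^2}4 .
$$
Up to the same errors, Lemma 6(ii) forces
$$
\theta\le\sigma(1+4m^2/3)\le\tfrac{31}{27}\sqrt{12}<4 .
$$
So this case is impossible.

*Larger overlaps.* By Lemma 8 and compactness, it suffices to show that $\Sigma<0$ for $m^2\ge1/9$, except at points where $-E-\theta m^2/2=F_*$. The derivative $\partial_\mu\Sigma=\chi-E/4$ is decreasing in $\mu$. At $\mu=2\sigma$ it is nonnegative exactly when $\theta m^2\ge4/\sqrt3$.

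If $\theta m^2\ge4/\sqrt3$, the maximum over $\mu$ is attained where $E=4\chi$. At that point put
$$
\beta=4\chi^2,\qquad v=\frac{(1-\beta)s}{\beta(1-s)} .
$$
Then $\theta m^2=(1-\beta)/\chi$. Substituting, and using $1-\beta+\beta v\ge v^\beta$, we get
$$
2\Sigma=\log v-\log(1-\beta+\beta v)-(1-\beta)(v-1)\le(1-\beta)(\log v+1-v)\le0 .
$$
Equality requires $v=1$. Then $\chi=1/\theta$, $s=4/\theta^2$ and $E=4/\theta$, which gives the value $F_*$.

If $\theta m^2<4/\sqrt3$, then $m^2<1/\sqrt3$ and the maximum is at $\mu=2\sigma$. There
$$
\Sigma=\tfrac12\log(3s)+1-\tfrac12\big(\sqrt3-\theta m^2/4\big)^2-\theta^2m^2s/8 .
$$
The $\theta$-derivative of this expression is $\frac{m^2}4\big(\sqrt3-\theta(1+3s)/4\big)$, which is negative. At $\theta=4$ the expression equals
$$
\tfrac12\log(3s)-\tfrac12-(2-\sqrt3)m^2+\tfrac32m^4 .
$$
This function of $m^2$ is convex on $[1/9,1/\sqrt3]$, because $3-1/(2s^2)>0$ there. At $1/9$ it is negative, since $\log(8/3)<1$ and $2-\sqrt3>1/6$. At $1/\sqrt3$ it is at most $(2-\sqrt3)(1/2-1/\sqrt3)<0$. ∎

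By (2) and Lemma 2(iii), a local minimum has $\mu\ge2\sigma-o(1)$. Any nearby point has a small gradient and nearly the same value of $\mu$. Part (b), Proposition 9 and (11) thus give the first assertion of (d).

For the second assertion, a small perturbation preserves (7) with a smaller constant. By (9), the overlap then remains bounded below during the following steps. Apply Lemma 5 conditionally on the data and on the iterate before the perturbation. Within a bounded number of steps it produces a point satisfying the hypotheses of Proposition 9. By (3), the loss stays close to $F_*$ forever, and (11) gives (1). This completes the proof of Theorem 1. ∎

## 5 Discussion

The proof explains why counting spurious minima does not locate the algorithmic threshold. On the equator, a stable bulk requires $H\le-\sqrt3$, while reachability requires $H\ge-\sqrt3$. Only the marginal states meet both requirements. The deeper minima are more stable against the signal, but they cannot be reached.

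Low contrast, together with the choice of radius, makes the fluctuations of the loss nearly those of a pure 4-spin model. This is what ties the Hessian to the energy in (2). We do not treat the zero-background, untruncated, continuous-time problem of [1], and we make no claim about its predicted value $\alpha\approx13.8$.

Three questions remain in the present model:

- Part (a) does not exclude recovery on much longer time scales.
- Convergence to the minimal loss is open for $9/2<\gamma<6$.
- For $\gamma\ge6$, we have not excluded that unperturbed descent lingers near a saddle after weak recovery. The perturbation in (d) is used only to rule this out.

## Appendix A. Uniform estimates

With high probability $\|X\|\le2\sqrt n$. By a union bound, every submatrix with $N$ rows has squared norm at most $CN\log\alpha$. In particular, for every $w$, fewer than $N$ samples have $|(Xw)_i|\ge R$.

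Let $\psi(h,z)$ satisfy $|\psi|+|\partial_h\psi|\le\min\{R^C,\,C(1+|h|+|z|)^C\}$, and set
$$
M_\psi(w)=\sqrt\alpha\,\big(X^*\mathrm{diag}(\psi(Xw,z))X-\mathbb E[X^*\mathrm{diag}(\psi(Xw,z))X]\big).
$$
We claim that
$$
\|M_\psi(w)\|\le C,\qquad\|M_\psi(w)-M_\psi(w')\|\le C|w-w'|^{1/2}+o(1). \tag{12}
$$

Chain along nets of mesh $2^{-k}$, testing the matrices on a fixed $1/4$-net. At level $k$ there are $e^{CN(k+1)}$ increments. Each is an average of independent variables satisfying Bernstein's condition, with variance parameter $C4^{-k}$ and scale $R^C$. So all increments at that level are at most
$$
C2^{-k}\sqrt{k+1}+R^C(k+1)/\sqrt\alpha .
$$
Stop at mesh $\alpha^{-4}$. Below that scale, the weights change by at most $R^C\alpha^{-2}$, except on at most $N$ rows. The remainder is therefore at most $\sqrt\alpha R^C(\alpha^{-2}+\alpha^{-1}\log\alpha)=o(1)$. Summing over the levels proves (12).

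**Proof of Lemma 2(i) and (ii).** A smooth even function $f$ can be written as $f(h)=f(0)+h^2\psi_0(h)$, with $f'(h)=h\psi_1(h)$. So (12) also controls the values and gradients of the corresponding sample averages.

The mean of $H$ is constant on the sphere and is $o(1)$. The signal term of $F$ has no factor $\sqrt\alpha$, so it is within $o(1)$ of its mean, together with its first two derivatives. Without truncation that mean is $-\theta m^2/2$, and truncation changes it by $o(1)$. This proves (i).

The Hermite equation gives $h\ell'-\ell''=4\ell$ on $[-R,R]$. The fewer than $N$ remaining samples contribute at most $R^C/\sqrt\alpha$. Substituting in
$$
\nabla^2H=S-\sqrt\alpha\,\langle h\ell'-\ell''\rangle P_w
$$
gives (ii).

**Proof of Lemma 2(iii).** Fix the $k$ points and condition on the vectors $Xw^i$, and hence on the weights $D^i=\ell''(Xw^i)$. Up to a change of bounded rank, $X$ is then a standard Gaussian matrix independent of the weights.

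Wick's formula gives the usual compound free Poisson moments [22]. The expected normalized trace is, up to $o_N(1)$, a sum over non-crossing partitions without singletons. A block $I$ has weight $\alpha^{1-|I|/2}\langle\prod_{i\in I}D^i\rangle$. Blocks of size at least three contribute $o(1)$.

On the convex set $\{\|X\|\le2\sqrt n\}$, the normalized trace is $O_\alpha(1/N)$-Lipschitz in Frobenius norm. It therefore concentrates at speed $N^2$, which permits a union bound over any net of fixed mesh. On such a net, Hoeffding's inequality gives $\langle D^iD^j\rangle=12(w^i\cdot w^j)^2+o(1)$. The continuity of $S$ in (i) extends the estimate to all points. ∎

## Appendix B. Landscape estimates

**Proof of Lemma 7.** Write norms and smallest eigenvalues as extrema over unit tangent vectors, and discretize all spheres at a small fixed mesh. By Lemma 2(i) and the derivative bounds for $H^{\mathrm G}$, this causes an arbitrarily small error. Up to a sign and an error $o(1)$, each functional becomes
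$$
\min_u\max_v\big\{\sqrt\alpha\,\langle Y_{uv}\rangle+c_{uv}\big\}.
$$
There are $e^{CN}$ indices, the $c_{uv}$ are deterministic, and the $Y_{uv}$ are centered functions of one sample.

The moments of $Y_{uv}$ are bounded uniformly in $\alpha$. Clip these variables at a large constant $A$ and recenter them. By Bernstein's inequality and a union bound, the error is $o(1)$ plus a quantity that vanishes as $A\to\infty$. The same holds for the Gaussian fields with the corresponding covariances, and for the passage from $\ell$ to the Hermite polynomial. That polynomial gives exactly the covariance of $H^{\mathrm G}$.

Replace the minimum and maximum by their soft versions at inverse temperature $\beta N$, at a cost $C/\beta$. The third derivative of the resulting function in a direction $y$ is at most $C\beta^2N^2\|y\|_\infty^3$. Each sample contributes a vector of supremum norm at most $2A/(\sqrt\alpha N)$.

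Now interpolate with the Gaussian field of the same covariance, as in [23]. Integrate by parts in the Gaussian term and expand in each sample. The second-order terms cancel, and the total remainder is $CA^3\beta^2/\sqrt\alpha$. Taking $\beta=\alpha^{1/6}$ shows that the expectations agree up to $o(1)$. The bounded-differences inequality and Gaussian concentration finish the proof. ∎

**Proof of Lemma 8.** Choose small constants $\kappa\gg\rho\gg\delta'$, in this order. Below, $\iota$ denotes an error that can be made arbitrarily small by these choices and by taking $\alpha$ large. Let $\mathcal V$ be the volume of the $(N-1)$-dimensional ball of radius $\rho$. Let $\mathcal A$ be the set of points where $|\nabla F|\le(1+\kappa)\rho$ and $(m,\mu)$ is within $\kappa$ of $(\bar m,\bar\mu)$.

Suppose a point $w$ as in the lemma exists. Lift the tangent ellipsoid
$$
\{x:\ |(|\nabla^2F(w)|+\kappa)x|\le\rho\}
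$$
to the sphere. By Taylor's formula and Lemma 2(i), its image lies in $\mathcal A$. By (2) and Lemma 2(iii),
$$
\mathrm{vol}(\mathcal A)\ge\mathcal V\,e^{-N(\Omega(\bar\mu)+\iota)}. \tag{13}
$$

We next bound the expected volume of $\mathcal A$ on the event of Lemma 2. The relevant band of the sphere has area at most $(2\pi s/N)^{N/2}e^{N(1/2+\iota)}$.

Fix a point $w$ in the band, and let $e'=P_we/\sqrt s$. Given $(Xw,z)$, the component of $\nabla F(w)$ orthogonal to $w$ and $e$ is centered Gaussian with covariance $(4+o(1))I/N$. It has norm at most $(1+\kappa)\rho$ with probability at most $\mathcal V(8\pi/N)^{-N/2}e^{\iota N}$.

Membership in $\mathcal A$ also forces $H(w)=-E+O(\kappa)$ and $e'\cdot\nabla H(w)=\theta m\sqrt s+O(\kappa)$. These two quantities are functions of $(Xw,z)$. They are uncorrelated sums of independent terms, with variances $(1+o(1))/N$ and $(4+o(1))/N$. Chernoff's bound gives probability at most
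$$
\exp\{-N(E^2/2+\theta^2m^2s/8-\iota)\},
$$
since the higher-order terms in the exponent are $O(NR^C/\sqrt\alpha)$.

Multiply the three bounds and apply Markov's inequality. The probability of (13) is at most $e^{N(\Sigma(\bar m,\bar\mu)+\iota)}$, which tends to zero. If $|\bar m|=1$, the area factor alone makes the exponent negative for small $\kappa$. ∎

## References

[1] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. arXiv:2006.06997, 2020.

[2] S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & spurious: descent algorithms and local minima in spiked matrix-tensor models. ICML, 2019.

[3] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? Analysis of gradient-flow in spiked matrix-tensor models. NeurIPS, 2019.

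[4] L. F. Cugliandolo, J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.* 71, 1993.

[5] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[6] J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.* 18, 2018.

[7] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.

[8] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

[9] Y. Chen, G. Giapitzakis, Y. Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526, 2026.

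[10] G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.* 48, 2020.

[11] T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. *J. Stat. Mech.*, 2025.

[12] A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.

[13] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.

[14] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.

[15] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.

[16] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 2025.

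[17] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.

[18] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[19] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.

[20] G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.* 72, 2019.

[21] E. Subag. The complexity of spherical p-spin models: a second moment approach. *Ann. Probab.* 45, 2017.

[22] A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.

[23] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.
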